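\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\says}[1]{\par\smallskip\noindent\textsc{#1}:\enskip}

\title{Refurbishing used punched tape:\\
The exact exchange rate for many blind writers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much used punched tape does it take to imitate a cleaner tape? Each of
$T$ writers, none of whom can read the tape, wants certain holes punched. A
reader must report the union of their requests, whatever these are. The
parties may use arbitrary block codes and share a random seed. Old holes,
or more generally reading errors, are independent from cell to cell.

\smallskip
We find the exact exchange rate between any two reading channels with
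finite output alphabets, in the limit where first the block length and then
$T$ tend to infinity. Repetition with a random number of copies is optimal.
In particular, turning a hole density $p\in(0,1)$ into $p^\ell$, for an
integer $\ell\ge1$, costs exactly $\ell$ cells per cell. Every round trip
between different densities is lossy.

\smallskip
For large fixed $T$ and $0<p<1$, imitating virgin tape with vanishing error
takes between $\Omega(T/\ln^2T)$ and $O_p(T)$ cells per cell. Thus, in
Elias's problem of computing a bitwise OR in noise, with worst-case
operands and no restriction on the code, storing all the operands is
optimal up to a factor $O_p(\ln^2T)$. The lower bound also holds for noisy
erasable memory whose writers cannot read.
\end{abstract}

Carol keeps a register on punched tape, one position per item. Her clerks
punch the positions of the items they have handled, without looking at what
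is already there. In the end the tape shows which items were handled by
anyone. One day her supplier runs out of everything but second-hand tape,
sprinkled with random holes. Carol is willing to buy more of it, and to
install an encoder at every desk and a decoder at her own. How much more
must she buy if the register is to work as before?

\medskip

Toffoli \cite{toffoli} asked in what sense used tape is equivalent to a
smaller amount of virgin tape, and whether the two differ qualitatively. He
compared tapes by the messages they can carry, under the assumption that
punching is independent from cell to cell. In that setting a tape of hole
density $p$ is almost entirely described by an effective length,
$\mathrm{Li}_2(1-p)$ per cell, where $\mathrm{Li}_2$ is the dilogarithm.
The theory of write-once memories \cite{rivest,wolf,horovitz} likewise
counts messages.

We take up the literal form of the question: when can one tape \emph{stand
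in} for another? A tape accumulates the marks of independent writers, and a
stand-in must do so too. We determine the price exactly in the limit of
many writers (Theorem~\ref{th:exchange}). Virgin tape turns out to be
qualitatively different from every used tape (Theorem~\ref{th:virgin}).

Since a tape computes a bitwise OR, this is also the problem of Elias
\cite{elias}. He found zero capacity for a noisy OR when the number of
operands is at least the block length. For a fixed number of operands his
negative results restrict the code. He noted that otherwise one can send
the operands separately and let the decoder compute. The bounds of Peterson
and Rabin \cite{peterson}, Winograd \cite{winograd} and Ahlswede
\cite{ahlswede} also restrict the encoders or the decoder; see
\cite{rachlin} for more recent work on coded computation. Efremenko, Kol
and Saxena \cite{beeps} proved a logarithmic overhead for interactive
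protocols on a noisy OR channel, with the number of parties growing with
the task. Here the number of operands may stay fixed while the block length
grows, and the decoder may compute whatever it likes.

That is the setting of computation over multiple-access channels
\cite{nazer}. Separate transmission is known to be optimal for most target
functions on deterministic two-user channels \cite{mismatch}, because most
functions are mismatched to the channel. Our function is perfectly matched
apart from the noise. With interaction, the OR of independent sources can
be computed over Gaussian networks at a rate that does not vanish with the
number of users \cite{wang}. For the noisy OR channel with $T$ fixed and
unrestricted codes, we know of no published upper bound on the rate that
tends to zero with $T$.

\medskip

Section~\ref{s:dialogue} gives the idea informally. The main argument is in
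Section~\ref{s:confusion}, and the later sections draw its consequences.

\section{Orientation}

The real tape has $n$ \textbf{cells} and the imitated tape has $k$
\textbf{sites}. The \textbf{overhead} is $K=n/k$. Writer $t\in[T]$ has a
\textbf{request} $x_t\subseteq[k]$ and punches the cells
$f_t(x_t)\subseteq[n]$. For $x=(x_1,\dots,x_T)$ put
\[
 V(x)=\bigcup_t x_t,\qquad Y(x)=\bigcup_t f_t(x_t).
\]
The maps $f_t$ are arbitrary and may all be different. The writers are
\textbf{blind}: they see neither the tape nor one another's requests.

A \textbf{reading channel} $W$ is a pair of distributions $W_0,W_1$ on a
finite set. After the last writer, the reader obtains an independent sample
for each cell, from $W_1$ if the cell is in $Y(x)$ and from $W_0$
otherwise. Used tape of hole density $p$ is the channel in which $W_1$
always says ``hole'' and $W_0$ says ``hole'' with probability $p$. We
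denote this channel simply by $p$.

A \textbf{code} consists of the maps $f_t$ and of a reader who turns the $n$
samples into $k$ symbols. All of them may depend on a shared random
\textbf{seed}, which is independent of the requests and of the noise. Let
$v$ be the indicator of $V(x)$. The code \textbf{imitates} a channel $W'$
\textbf{within} $\eta$ if, for every $x$, the law of the output is within
total variation distance $\eta$ of $\prod_{u\in[k]}W'_{v_u}$.

Let $\kappa_T(W,W')$ be the infimum of the numbers $K$ for which there are
codes on $W$ that imitate $W'$ with $n\le Kk$, $k\to\infty$ and $\eta\to0$.
It is nondecreasing in $T$, because writer $T$ can also punch
$f_{T+1}(\emptyset)$. The \textbf{exchange rate} is
\[
 \kappa(W,W')=\lim_{T\to\infty}\kappa_T(W,W')\in[0,\infty].
\]

Three simple cases serve as landmarks.
\begin{itemize}
\item \emph{Separate storage.} Each writer records her whole request on a
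stretch of her own, using a channel code. If $W$ has capacity $C(W)>0$
nats, this gives
\begin{equation}\label{eq:separate}
 \kappa_T(W,W')\le T\ln2/C(W).
\end{equation}
\item \emph{Repetition.} A \textbf{repetition scheme} draws an integer
$m\ge0$ at random and takes $m$ independent samples from $W_b$, for an
unknown bit $b$. It then produces a symbol from $m$ and the samples by a
randomized rule. Its \textbf{cost} is $\E m$. It \textbf{realizes} $W'$ if
the symbol has law $W'_b$ for both values of $b$. Let $\rho(W,W')$ be the
infimum of the costs of such schemes, or $\infty$ if there are none. We can
let the seed assign to each site its own $m$ cells, independently from site
to site, and punch them all when that site is requested. By the law of
large numbers,
\begin{equation}\label{eq:repeat}
 \kappa_T(W,W')\le\rho(W,W')\quad\text{for every }T.
\end{equation}
\item \emph{Toggles.} Suppose that writing flipped a cell, and that we
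wanted the sum of the requests modulo 2. A common linear code would then
give vanishing error at an overhead independent of $T$
\cite{korner,nazer}. We shall see that punching admits nothing of the kind.
\end{itemize}

\section{Notation}

Logarithms are natural and $[k]=\{1,\dots,k\}$. We write $H$ for entropy,
$I$ for mutual information, $\KL$ for relative entropy, and $h$ for the
binary entropy function. Recall that $h(y)\le y\ln(e/y)$ and
$\ln\binom dw\ge d\,h(w/d)-\ln(d+1)$. ``Distance'' between laws means total
variation distance. By Pinsker's inequality, twice its square is at most
$\KL$. We abbreviate $D\cup\{u\}$ to $D+u$ and $D\setminus\{u\}$ to $D-u$.

\section{A stockroom dialogue}\label{s:dialogue}

\emph{Carol is bargaining with Dan, who designs her codes.}

\says{Carol} This tape is half holes, so its capacity is .322 bit per cell.
A little over three cells per site should make it as good as new.
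\says{Dan} For one clerk, yes. You have a crowd. If you will accept one
false hole in a million, I can do it with twenty cells per site.
\says{Carol} That is plain repetition! Let each clerk add some check bits.
\says{Dan} A cell that many clerks punch will be a hole anyway. On the other
cells a typical clerk can make very few marks, far too few to describe her
request.
\says{Carol} She need only describe the sites that nobody else asked for.
\says{Dan} She doesn't know which those are.
\says{Carol} Then let the others select them for her, by leaving the right
cells blank.
\says{Dan} They can, through cells that belong to a site and are spared
when nobody asks for it. But with overhead twenty there are only about
twenty of those per site. Any other heavily punched cell survives by luck,
and the lucky cells are too few to point at the right sites.
\says{Carol} And if a site's twenty cells all have old holes in them?
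\says{Dan} Then you can't tell whether one clerk asked for it or none did.

\section{Confusable requests}\label{s:confusion}

The following theorem makes no mention of noise. It says that, if the
overhead is well below $T/\ln^2T$, one can bring a new site into the union
while adding only about $K$ holes to the tape and removing none. Throughout
the paper $c=10^{-9}$; we have not tried to optimize constants.

\begin{theorem}\label{th:confusion}
For each $\eps\in(0,\frac12]$ there is a $k_0(\eps)$ with the following
property. Suppose that
\begin{equation}\label{eq:hyp}
 k,T\ge k_0(\eps)\quad\text{and}\quad K\le c\,\eps^4\,T/\ln^2T.
\end{equation}
Then, for any maps $f_1,\dots,f_T$, one can define on a common probability
space a set $B\subseteq[k]$, a site $i$, two request sequences $x,x'$, and
an event $G$, such that:
\begin{itemize}
\item[(a)] $|B|\le(1-\eps/20)k$, $V(x)\subseteq B$, and
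$V(x')\setminus B=\{i\}$. Given $(B,x)$, the site $i$ is uniform outside
$B$.
\item[(b)] The laws of $(B,i,x)$ and of $(B,i,x')$ depend only on $k$, $T$
and $\eps$.
\item[(c)] $P(G)\ge1-\eps$, and on $G$ we have $Y(x)\subseteq Y(x')$.
\item[(d)] Let $m$ be the number of cells in which $Y(x)$ and $Y(x')$
differ if $G$ occurs, and $0$ otherwise. Then $\E m\le(1+\eps)K$.
\end{itemize}
\end{theorem}

For a code with a seed, we apply the theorem to each value of the seed. By
(b), each of the two triples is then independent of the seed. Any guarantee
that the code gives for every fixed request sequence therefore applies both
to $x$ and to $x'$.

The proof uses several familiar tools: the reverse martingale of subset
averages \cite{hoeffding}, an upcrossing estimate in the manner of Dubins
\cite{dubins}, the averaging over coordinates used for set disjointness
\cite{baryossef}, and the simplest case of entropic independence
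\cite{anari}. We prove the forms that we need. The step specific to our
problem is Lemma~\ref{l:hide}, which compares a site open to all the
writers with a site that none of them has used.

\subsection{The experiment}

Put
\[
 \delta=\eps/20,\quad w=\lceil\delta k\rceil,\quad
 r=\lceil k/T^{10}\rceil,\quad \alpha=120\ln T,\quad \beta=\alpha/\delta .
\]
In all estimates below, $k$ and $T$ are large in terms of $\delta$ alone.
No relation between $k$ and $T$ is assumed. In particular,
\begin{equation}\label{eq:sizes}
 6w\le7\delta k,\qquad r\le\delta w,\qquad
 K\le10^{-3}\delta^4\,T/\ln^2T\le T .
\end{equation}

Choose three things uniformly and independently: a writer $t$, an integer
$a$ with $4w\le a<k-2w$, and an ordering $i_1,\dots,i_k$ of the sites. With
$D_d=\{i_1,\dots,i_d\}$, let
\[
 A=D_a,\qquad B=D_{a+r},\qquad i^\circ=i_{a+1},\qquad i=i_k .
\]
Then $|B|\le k-w$. Neither $i^\circ$ nor $i$ is in $A$. The \textbf{old}
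site $i^\circ$ is in $B$, and the \textbf{fresh} site $i$ is not. Every
writer $s\ne t$ independently requests a uniform $w$-subset $x_s$ of $B$.
Let $L$ be the set of cells that none of these writers punches.

For a set $D$ of at least $w$ sites, let $\theta_{s,j}(D)$ be the
probability that $j\in f_s(z)$ when $z$ is a uniform $w$-subset of $D$. The
\textbf{load} of cell $j$ is $\lambda_j(D)=\sum_s\theta_{s,j}(D)$. For
$u\notin A$, define
\begin{align*}
 Q(A)&=\{j:\lambda_j(A)\le\alpha\}
   &&\text{(the \textbf{quiet} cells),}\\
 J(A,u)&=\{j\in Q(A):\lambda_j(A+u)\ge\beta\}
   &&\text{(the cells \textbf{owned} by $u$),}\\
 S&=L\setminus Q(A)
   &&\text{(the \textbf{stragglers}),}\\
 U(A,S,u)&=(Q(A)\cup S)\setminus J(A,u).
\end{align*}
Finally, let $z$ be a uniform $w$-subset of $A+u$, and consider the law of
$f_t(z)\cap U(A,S,u)$ given $u\notin z$ and its law given $u\in z$. Denote
the distance between them by $\tau(t,A,S,u)$. This is a deterministic
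function of its four arguments, with values in $[0,1]$. We shall show that
it is small on average for $u=i^\circ$, and then transfer this to $u=i$.

\subsection{A site owns few cells}

\begin{lemma}\label{l:mart}
Let $|D|=d>4w$ and let $u$ be uniform in $D$. Then
\[
 \E\lambda_j(D-u)=\lambda_j(D),\qquad
 \lambda_j(D-u)\le\tfrac43\lambda_j(D),\qquad
 \operatorname{Var}\lambda_j(D-u)\le T^2/w .
\]
\end{lemma}

\begin{proof}
We have $\lambda_j(D)=\E\psi(z)$, where $z$ is a uniform $w$-subset of $D$
and $\psi$ takes values in $[0,T]$. Likewise
$\lambda_j(D-u)=\E[\psi(z)\mid u\notin z]$. The first claim follows by
symmetry. With $\gamma=w/d\le\frac14$, the second follows from
$\lambda_j(D)\ge(1-\gamma)\lambda_j(D-u)$.

Let $z_u$ be the indicator of $u\in z$, and let
$b_u=\operatorname{Cov}(\psi,z_u)$. Then
$\lambda_j(D-u)-\lambda_j(D)=-b_u/(1-\gamma)$. The covariance matrix of the
$z_u$ has largest eigenvalue $\Lambda=\gamma(1-\gamma)d/(d-1)$. Applying
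Cauchy--Schwarz to $\sum b_u^2=\operatorname{Cov}(\psi,\sum b_uz_u)$ gives
$\sum b_u^2\le\Lambda\operatorname{Var}\psi$. The variance in question is
therefore at most $\gamma T^2/((1-\gamma)(d-1))\le T^2/w$.
\end{proof}

Thus $\lambda_j(D_d)$ is a nonnegative martingale as $d$ runs \emph{down}
from $k$ to $4w$.

\begin{lemma}\label{l:own}
$\E|J(A,i)|\le(1+\eps)K$.
\end{lemma}

\begin{proof}
The pairs $(A,i)$ and $(A,i^\circ)$ have the same law. Call a step of the
martingale a \emph{drop} if it goes from a value at least $\beta$ to a
value at most $\alpha$. Then $j\in J(A,i^\circ)$ exactly when the step from
$a+1$ to $a$ is a drop.

After a drop, the conditional probability of ever reaching $\beta$ again is
at most $\alpha/\beta=\delta$, by the maximal inequality for nonnegative
martingales. So the expected number of drops is at most $1/(1-\delta)$. The
integer $a$ is independent of the ordering and uniform on $k-6w$ values.
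Summing over $j$, we obtain
\[
 \E|J(A,i)|\le\frac{n}{(1-\delta)(k-6w)}\le\frac K{1-8\delta}
 \le(1+\eps)K.\qedhere
\]
\end{proof}

\subsection{Old and fresh sites look alike}

\begin{lemma}\label{l:strag}
$H(S)\le\delta^2r$.
\end{lemma}

\begin{proof}
Fix a cell $j$. We bound $P(j\in S)$ by considering two cases.

Suppose first that $\lambda_j(B)\ge\alpha/4$. Given $t$ and $B$, the
probability that $j\in L$ is then
\begin{equation}\label{eq:luck}
 \prod_{s\ne t}(1-\theta_{s,j}(B))\le e^{1-\alpha/4}\le T^{-15}.
\end{equation}

Otherwise, $j\in S$ requires the martingale to climb from below $\alpha/4$
to above $\alpha$ in the $r$ steps from $B$ to $A$. If $r=1$ this is
impossible, by Lemma~\ref{l:mart}. If $r\ge2$, then $r\le2k/T^{10}$. From
any state along the way, Kolmogorov's inequality bounds the probability of
a rise of at least $1$ during the remaining steps by $rT^2/w\le T^{-7}$.
The climb needs two such rises. The first takes the load above $\alpha/2$.
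At the first moment this happens the load is at most $2\alpha/3$, by
Lemma~\ref{l:mart}, so it must still rise by more than $\alpha/3$. By the
Markov property of the sets $D_d$, the climb has probability at most
$T^{-14}$.

Hence $P(j\in S)\le2T^{-14}$, and $H(S)\le n\,h(2T^{-14})\le nT^{-13}$.
Since $n\le kT\le rT^{11}$, this is at most $rT^{-2}\le\delta^2r$.
\end{proof}

\begin{lemma}\label{l:hide}
The laws of $(t,A,S,i^\circ)$ and $(t,A,S,i)$ are within distance $2\delta$.
\end{lemma}

\begin{proof}
Let $i^*$ be uniform outside $A$ and, given $A$, independent of everything
else. We compare both laws with that of $(t,A,S,i^*)$.

Given $(t,A,B,S)$, the site $i$ is uniform outside $B$. Replacing it by
$i^*$ therefore moves the law by at most $r/(k-a)\le\delta$.

Given the same data, $i^\circ$ is uniform in $\Delta=B\setminus A$. Given
only $(t,A)$, the set $\Delta$ has the uniform law $\nu$ on the $r$-subsets
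of the $d=k-a$ sites outside $A$. Let $\mu$ be the law of $\Delta$ given
$(t,A,S)$. The corresponding law of $i^\circ$ is
$\pi_u=\mu(u\in\Delta)/r$. Put $\Phi(\Delta)=\prod_{u\in\Delta}(d\pi_u)$.
The numbers $d\pi_u$ have mean $1$, so $\E_\nu\Phi\le1$ by Maclaurin's
inequality. By Jensen's inequality,
\[
 \KL(\mu\|\nu)\ge\E_\mu\ln\Phi-\ln\E_\nu\Phi
 \ge r\sum_u\pi_u\ln(d\pi_u)=r\,\KL(\pi\|\mathrm{uniform}).
\]
The mean of the left side is $I(\Delta;S\mid t,A)\le H(S)\le\delta^2r$. By
Pinsker's inequality, replacing $i^\circ$ by $i^*$ moves the law by at most
$\delta$.
\end{proof}

\subsection{One writer says little about an old site}

\begin{lemma}\label{l:old}
$\E\,\tau(t,A,S,i^\circ)\le\delta$.
\end{lemma}

\begin{proof}
Put $A^+=A+i^\circ$ and $U^+=L\cup\{j:\lambda_j(A^+)<\beta\}$. Then
$U(A,S,i^\circ)\subseteq U^+$. Condition on $(t,A^+,B,L)$. This fixes $U^+$
and leaves $i^\circ$ uniform in $A^+$.

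Draw a new uniform $w$-subset $z$ of $A^+$. Put $Z=f_t(z)\cap U^+$ and
$\gamma=w/(a+1)$. For $u\in A^+$, let $\tau_u$ be the distance between the
laws of $Z$ given $z_u=0$ and given $z_u=1$. Discarding cells cannot
increase distance, so $\tau(t,A,S,i^\circ)\le\tau_{i^\circ}$. Pinsker's
inequality gives $I(z_u;Z)\ge2\gamma(1-\gamma)\tau_u^2\ge\gamma\tau_u^2$.
On the other hand,
\[
 \sum_uI(z_u;Z)\le(a+1)h(\gamma)-H(z\mid Z)\le H(Z)+\ln(k+1).
\]
Averaging over $u$, and then over the conditioning variables,
\begin{equation}\label{eq:tau}
 \E\tau_{i^\circ}^2\le\bigl(\E H(Z)+\ln(k+1)\bigr)/w .
\end{equation}

By subadditivity of entropy and concavity of $h$,
\[
 \E H(Z)\le n\,h(\bar\theta),\qquad\text{where}\quad
 \bar\theta=\frac1n\,\E\sum_{j\in U^+}\theta_{t,j}(A^+).
\]
Since $t$ is independent of $A^+$, the cells with $\lambda_j(A^+)<\beta$
contribute at most $\beta/T$ to $\bar\theta$.

For the cells in $L$, note that given $(t,a,B,L)$ the set $A^+$ is a
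uniform subset of $B$ of its size. Therefore
\[
 \E\sum_{j\in L}\theta_{t,j}(A^+)=\E\sum_{j\in L}\theta_{t,j}(B).
\]
The right side is the expected number of cells punched by writer $t$ alone
when all $T$ writers draw their requests from $B$. A cell has at most one
such writer and $t$ is uniform, so this is at most $n/T$.

Thus $\bar\theta\le2\beta/T\le\frac12$, and $\E H(Z)\le2n\beta(\ln T)/T$.
By \eqref{eq:sizes} and \eqref{eq:tau},
\begin{equation}\label{eq:slack}
 \E\tau_{i^\circ}^2\le\frac{240K\ln^2T}{\delta^2T}+\frac{\ln(k+1)}{\delta k}
 \le\frac{\delta^2}4+\frac{\delta^2}2 .
\end{equation}
The lemma follows by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{th:confusion}}

Lemmas~\ref{l:hide} and~\ref{l:old} give $\E\,\tau(t,A,S,i)\le3\delta$.
Write $J=J(A,i)$ and $U=U(A,S,i)$.

Given everything chosen in the experiment, let $x_t$ be a uniform
$w$-subset of $A$, and let $x'_t$ be uniform among the $w$-subsets of $A+i$
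that contain $i$. Couple them so that
\begin{equation}\label{eq:agree}
 f_t(x_t)\cap U=f_t(x'_t)\cap U
\end{equation}
with conditional probability $1-\tau(t,A,S,i)$. Put $x'_s=x_s$ for
$s\ne t$. The coupling depends on the maps $f_s$, but its two marginals do
not. Properties (a) and (b) follow.

Let $G$ be the event that \eqref{eq:agree} holds and
$f_t(x_t)\cap J=\emptyset$. The cells of $J$ are quiet and $t$ is
independent of $(A,i)$. So the second condition fails with probability at
most
\[
 \E\sum_{j\in J}\theta_{t,j}(A)=\frac1T\,\E\sum_{j\in J}\lambda_j(A)
 \le\frac{2\alpha K}T\le\delta .
\]
Hence $P(G)\ge1-4\delta\ge1-\eps$.

Suppose that $G$ occurs. Cells outside $L$ belong to both $Y(x)$ and
$Y(x')$. Since $L\subseteq Q(A)\cup S$, we have $L\setminus J\subseteq U$,
so the two tapes agree on $L\setminus J$. No cell of $L\cap J$ belongs to
$Y(x)$. Thus $Y(x)\subseteq Y(x')\subseteq Y(x)\cup J$. This gives (c), and
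Lemma~\ref{l:own} gives (d). \qed

\section{The exchange rate}

We can now extract a repetition scheme from any code.

\begin{theorem}\label{th:exchange}
For any two reading channels, $\kappa(W,W')=\rho(W,W')$.
\end{theorem}

\begin{proof}
By \eqref{eq:repeat}, it is enough to show that $\rho\le K$ for every finite
$K>\kappa$. Fix $\eps\in(0,\frac12]$. For $T$ large enough there is a code
of overhead at most $K$ that satisfies \eqref{eq:hyp} and imitates $W'$
within $\eps$.

Consider the following scheme for an unknown bit $b$. Draw the seed, and
then the objects of Theorem~\ref{th:confusion}. If $G$ fails, take no
samples and output any symbol. If $G$ occurs, take $m$ samples from $W_b$
and use them as the readings of the cells in $Y(x')\setminus Y(x)$. The
other cells have the same state in both tapes, so their readings can be
generated without knowing $b$. Run the reader and output its $i$th symbol.

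Averaging over the auxiliary choices given $m$ shows that this is a
repetition scheme. Its cost is at most $(1+\eps)K$. On $G$, the reader is
given exactly a reading of $Y(x)$ if $b=0$, and of $Y(x')$ if $b=1$. Since
$i\notin V(x)$ and $i\in V(x')$, the law of the output is within $2\eps$ of
$W'_b$.

Now let $\eps\to0$. The laws of $m$ have bounded means, so they are tight.
For each value of $m$, the output rule is a stochastic matrix of fixed
finite size. Pass to a subsequence along which the law of $m$ and all these
matrices converge. By tightness the limiting scheme realizes $W'$, and by
Fatou's lemma its cost is at most $K$.
\end{proof}

The converse used only the laws of individual output symbols. It therefore
also holds if the imitation is required to be faithful only one site at a
time.

For tape, $\rho$ is explicit. Let $\phi_p$ be the piecewise linear function
on $[0,\infty)$ with $\phi_p(\ell)=p^\ell$ at the integers, where $0^0=1$.
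It is convex and nonincreasing.

\begin{corollary}
Let $0\le p<1$. If $\ell\ge0$ is an integer and $p^{\ell+1}<p'\le p^\ell$,
then
\begin{equation}\label{eq:tape}
 \kappa(p,p')=\ell+\frac{p^\ell-p'}{p^\ell-p^{\ell+1}} .
\end{equation}
If $p>0$, then $\kappa(p,0)=\infty$. For $0<p'<p<1$,
\begin{equation}\label{eq:trip}
 1<\kappa(p,p')\,\kappa(p',p)\le\frac{\ln(1/p')}{1-p'} .
\end{equation}
\end{corollary}

\begin{proof}
A scheme that realizes $p'$ must answer ``hole'' whenever all its samples
are holes. Therefore $p'\ge\E p^m\ge\phi_p(\E m)$. Equality holds if $m$ is
confined to two consecutive integers and the scheme answers ``blank'' in
every other case. Thus $\kappa(p,p')$ is the least $K$ with
$\phi_p(K)\le p'$, which proves the first two claims.

For $p'<p$, formula \eqref{eq:tape} gives $\kappa(p',p)=(1-p)/(1-p')$. The
number $K=\kappa(p,p')$ exceeds $1$, and so
\[
 1-K(1-p)<\phi_p(K)=p'\le e^{-K(1-p)} .
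\]
These two inequalities yield \eqref{eq:trip}.
\end{proof}

Making tape dirtier conserves the expected number of blanks, $n(1-p)$.
Cleaning it from density $p$ to $p^\ell$ conserves $n\ln(1/p)$. The
effective length of \cite{toffoli} lies between the two, since
\[
 1-p\le\mathrm{Li}_2(1-p)\le\ln(1/p).
\]
By \eqref{eq:trip}, no single notion of length can govern imitation in both
directions. The loss on a round trip does vanish as both densities tend to
$1$. This is also the limit in which Toffoli's strong equivalence principle
becomes exact.

\section{The price of virgin tape}

We next ask how fast the price of virgin tape diverges. Imitating virgin
tape within $\eta$ means recovering all of $V(x)$ with error probability at
most $\eta$, for every $x$.

\begin{theorem}\label{th:virgin}
Let $0<p<1$.
\begin{itemize}
\item[(a)] Let $0<\eps\le\frac14$ and $k,T\ge k_0(\eps)$. Every code on
tape of density $p$ that imitates virgin tape within $\eps$ has
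\[
 K\ge\min\left\{\frac{c\,\eps^4\,T}{\ln^2T},\
 (1-3\eps)\frac{\ln(\eps k/40)}{\ln(1/p)}\right\}.
\]
\item[(b)] For every $T\ge k_0(\frac14)$,
\[
 \frac{c\,T}{256\ln^2T}\le\kappa_T(p,0)\le\frac{T\ln2}{C(p)} .
\]
\item[(c)] Let $k,T\to\infty$ with $\ln k=o(T/\ln^2T)$. Then the least
overhead compatible with vanishing error is $(1+o(1))\ln k/\ln(1/p)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a) we may assume \eqref{eq:hyp}. Draw the seed and the objects of
Theorem~\ref{th:confusion}. Independently draw the set $N$ of old holes.
Let $\hat V$ and $\hat V'$ be the reader's answers on $Y(x)\cup N$ and on
$Y(x')\cup N$. Given $B$, $x$, $N$ and the seed, the site $i$ is uniform on
at least $\eps k/20$ values. Hence
\[
 P(\hat V\setminus B=\{i\})\le20/(\eps k).
\]

Let $F$ be the event that $G$ occurs and $\hat V'=V(x')$. Then
$P(F)\ge1-2\eps\ge\frac12$. Put $M=Y(x')\setminus Y(x)$. If $F$ occurs and
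$M\subseteq N$, the two tapes are identical, and so
$\hat V\setminus B=\{i\}$. Moreover $F$ depends on $N$ only through
$N\setminus Y(x')$, which is conditionally independent of $N\cap M$. By
Jensen's inequality,
\[
 \frac{20}{\eps k}\ge\E\bigl[p^m\mathbf 1_F\bigr]
 \ge P(F)\,p^{\E[m\mid F]}\ge\frac12\,p^{(1+\eps)K/(1-2\eps)} .
\]
Since $(1-2\eps)/(1+\eps)\ge1-3\eps$, this proves (a).

For (b), take $\eps=\frac14$ in (a) and let $k\to\infty$. The upper bound
is \eqref{eq:separate}. The lower bound in (c) follows from (a) with $\eps$
arbitrarily small. For the upper bound, give each site
$\lceil(\ln k+\ln\ln k)/\ln(1/p)\rceil$ cells. The probability of any false
hole is then at most $1/\ln k$.
\end{proof}

The lower bound in (b) does not depend on $p$. In the language of
\cite{nazer}, but with worst-case inputs, the $T$-user OR channel computes
the OR at rate $1$ when it is noiseless. For any fixed density
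$p\in(0,1)$ of false ones, its computation capacity is $T^{-1+o(1)}$.

\section{Other media}

One might blame these results on the impossibility of erasing a hole.
However, the bound persists for erasable cells.

Suppose that a writer applies to each cell one of $g$ operations, one of
which is idle. She \textbf{touches} the cell if her operation is not idle.
Say that the medium has \textbf{depth} $q$ if the final state of a cell is
determined by the last $q$ non-idle operations applied to it, or by all of
them if there are fewer. Tape has depth $1$. A photographic grain that
saturates after $q$ exposures has depth $q$. An erasable bit with the
operations \emph{keep}, \emph{set to 0} and \emph{set to 1} has depth $1$.

Cells are again read independently. We say that the reading channel has
\textbf{overlap} at least $\omega$ if the laws of the readings of any two
states are within distance $1-\omega$.

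\begin{theorem}\label{th:media}
Consider a medium with $g$ operations and depth $q$, read with overlap at
least $\omega>0$. Let $0<\eps\le\frac12$, let $k$ and $T$ be large enough
in terms of $\eps$, $g$ and $q$, and let $K\le c\,\eps^4T/\ln^2T$. Then, for
every code with blind writers, there are a request sequence $x$ and a site
whose membership in $V(x)$ is misjudged with probability at least
\[
 \tfrac14\,\omega^{K(1+\eps)/(1-\eps)} .
\]
\end{theorem}

\begin{proof}
Let $Y(x)$ now be the vector of final states. We first check that
Theorem~\ref{th:confusion} still holds, apart from the inclusion in (c).

Let $\theta_{s,j}(D)$ be the probability that writer $s$ touches cell $j$.
Use the load $\lambda_j(D)=\sum_{s\ge t}\theta_{s,j}(D)$, which now depends
on $t$. Let $L$ consist of the cells touched by fewer than $q$ of the
writers $s>t$. Outside $L$, the operation of writer $t$ has no effect on
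the final state. Replace $f_t(z)\cap U$ by the restriction of $f_t(z)$ to
$U$.

The proofs of Lemmas~\ref{l:mart} and~\ref{l:own} apply for each fixed $t$.
In Lemma~\ref{l:strag} only \eqref{eq:luck} changes. The number $X$ of
later touches is a sum of independent indicators with mean at least
$\alpha/4-1$, so
\[
 P(X<q)\le e^q\,\E e^{-X}\le e^{q-(1-1/e)(\alpha/4-1)}\le T^{-15}.
\]
Lemma~\ref{l:hide} is unchanged.

Lemma~\ref{l:old} needs three observations.
\begin{itemize}
\item For given $j$ and $A^+$, the values of $t$ with
$\lambda_j(A^+)<\beta$ form a final segment of $[T]$. The sum of
$\theta_{t,j}(A^+)$ over that segment is less than $\beta$.
\item At most $q$ writers touch a cell and are followed by fewer than $q$
further touches. With the first observation, this gives
$\bar\theta\le(\beta+q)/T\le2\beta/T$.
\item The entropy bound becomes
$\E H(Z)\le n(h(\bar\theta)+\bar\theta\ln g)$. For $T\ge g$ this at most
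doubles the first term in \eqref{eq:slack}, so the lemma still holds.
\end{itemize}
Finally, let $G$ be the event \eqref{eq:agree} alone. On $G$ the final
states differ only within $J$, as required.

On $G$, the readings of $Y(x)$ and $Y(x')$ can be coupled to coincide with
conditional probability at least $\omega^m$. When they coincide, the reader
misjudges site $i$ for one of the two sequences. The two error
probabilities therefore add up to at least
\[
 \E[\omega^m\mathbf 1_G]\ge(1-\eps)\,\omega^{K(1+\eps)/(1-\eps)} .
\]
One of them is at least half of this. By part (b) of
Theorem~\ref{th:confusion}, that probability is an average of the code's
error probabilities at fixed request sequences and sites.
\end{proof}

For tape one may take $\omega=p$. So, when $K\to\infty$ with
$K=o(T/\ln^2T)$, the least worst-case error probability per site is
$p^{(1+o(1))K}$, and repetition attains it.

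For erasable memory, the masked command ``set these bits to 1 and keep the
rest'' forms a union. Suppose that a memory with noisy reading must execute
$T$ such commands without reading, and that its error per bit must vanish
as $k\to\infty$. By Theorem~\ref{th:media} it needs overhead
$\Omega(T/\ln^2T)$. If the reading channel has positive capacity, a writer
who can read needs only constant overhead: she decodes, modifies, and
encodes again.

\section{Conclusions}

We have compared tapes by asking whether one can do the work of another for
many blind writers with arbitrary requests. The findings are as follows.
\begin{itemize}
\item In the limit of many writers, the exchange rate between any two
reading channels is exactly that of repetition.
\item Every round trip between different hole densities below $1$ is lossy.
The loss vanishes as both densities tend to $1$.
\item For fixed $p\in(0,1)$, virgin tape costs $T^{1-o(1)}$ used cells per
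cell when the block length tends to infinity first. It costs
$(1+o(1))\ln k/\ln(1/p)$ when $\ln k=o(T/\ln^2T)$.
\end{itemize}
We have not determined $\kappa_T$ exactly for finite $T$. In particular, a
factor of order $\ln^2T$ remains between the two bounds in
Theorem~\ref{th:virgin}(b). In our proof one logarithm serves to make
stragglers rare, and the other is the entropy of a sparse mark. We do not
know whether either is needed.

\end{document}
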